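# Sharpness Subject to Distribution-Free Calibration: A Level-Set Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecast should be as sharp as possible subject to being calibrated. Level-set methods obtain calibration by grouping feature vectors into bins, and they lose the variation inside each bin. We ask whether any other method loses less.

We consider IID data, bounded outcomes and quadratic scores such as the CRPS. We allow every algorithm, including those that issue randomized forecasts, that uses $n$ observations and has mean squared calibration error at most $\kappa\ge 2/n$ under all distributions. At each distribution whose conditional noise is bounded below, we determine the smallest median excess score of such an algorithm. It is the error of the best partition into $(\kappa n)^2$ bins with a set of probability $\kappa$ left out, up to constant factors in these three quantities. A level-set forecaster tailored to the distribution and audited on the data attains the bound.

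If the feature distribution is known, we give a second characterization, in which random partitions replace fixed ones. The sample sizes needed in the two settings can differ exponentially.

## 1 Introduction

Decisions based on a predictive distribution rely on its calibration: among the occasions on which a distribution is issued, the outcomes should follow that distribution. The accepted goal of probabilistic forecasting is therefore to maximize sharpness subject to calibration [7].

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus [10] groups observations by the output of a point forecaster and issues the empirical distribution of each group. They analyze it as a generalized tree, that is, a partition with cells of arbitrary shape. Their consistency argument requires that the number of cells be small compared with $n/\ln n$, and that the variance of $P(Y\le y|X)$ within cells vanish. They contrast LSF with conformal prediction, whose guarantee needs no model but is only marginal.

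Binning also has a guarantee that needs no model. If the bins are chosen on separate data, the forecast is approximately correct conditionally on its own value, under every distribution. The cost is the variance within cells. One might hope to keep the guarantee and avoid the cost, for instance with a neural network, a forest or randomized smoothing. We determine how far this is possible. Our contributions are as follows.

- We show that the variance within the cells of the best partition is, up to constants, the price that *every* algorithm pays for distribution-free calibration. This holds at every distribution with noise bounded below, with no condition on smoothness or dimension (Theorem 1).
- We give an audited version of LSF that attains this price. It can use the square of the number of bins that empirical averaging supports. It is always calibrated, and it keeps its fine bins when supplied with an accurate model of the data (Theorem 2).
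- We deduce a threshold for regular families of conditional distributions. With four or more parameters, a vanishing distribution-free calibration error rules out the parametric rate. With three or fewer it does not, provided the joint law can be estimated at that rate (Corollary 1).
- We characterize the price when the feature distribution is known (Theorem 3). In an additive model with vector outcomes, a forest then needs polynomially many observations, while every fully distribution-free method needs exponentially many (Theorem 4).

All proofs are in Appendix B.

## 2 Setting

Features take values in a standard Borel space $\mathcal X$. Outcomes take values in a Borel subset $\mathcal Y$, of diameter at most 1, of a separable Hilbert space $H$. Forecasts lie in the closed convex hull $\mathcal C$ of $\mathcal Y$, and a forecast $F$ receives the score $\|F-Y\|^2$.

The main example is an outcome $y\in[0,1]$, identified with the function $I_{y\le\,\cdot}\in L^2[0,1]$. Forecasts are then distribution functions, the score is the continuous ranked probability score (CRPS), and
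$$\mu(x):=\mathbb E(Y|X=x)$$
is the conditional distribution function. The setting also covers the multiclass Brier score and vector outcomes such as multi-horizon paths.

A *forecaster* is a Markov kernel from $\mathcal X$ to $\mathcal C$, so the forecast $F$ may be random given $X$. Its calibration error and excess score under $P$ are
$$\mathrm{Cal}_P:=\mathbb E\|\mathbb E(Y|F)-F\|^2,\qquad \mathrm{Exc}_P:=\mathbb E\|F-\mu(X)\|^2 .$$
An *algorithm* measurably maps $n$ IID observations and a random seed to a forecaster. Both quantities are then random variables, since they depend on the sample and the seed. We assume throughout that $2/n\le\kappa\le1$.

**Definition 1.** An algorithm is *$\kappa$-calibrated* if $\mathbb E\,\mathrm{Cal}_P\le\kappa$ for every $P$. The price of calibration at $P$ is
$$\mathrm{Price}_{n,\kappa}(P):=\inf\{D:\text{ some $\kappa$-calibrated algorithm has }\mathbb P(\mathrm{Exc}_P\le D)\ge 1/2\}.$$

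The algorithm may be designed with $P$ in mind. A lower bound on the price therefore applies even when a perfect pretrained model is available.

**Definition 2.** The *tree error* of $P$ is
$$Q_P(N,\tau):=\inf\sum_{j\ge1}\mathbb E\big[\|\mu(X)-\mathbb E(Y|X\in A_j)\|^2I_{X\in A_j}\big].$$
The infimum is over measurable partitions of $\mathcal X$ into a set $A_0$ with $P_X(A_0)\le\tau$ and at most $N$ bins $A_1,A_2,\dots$. We set $\inf\emptyset=\infty$.

This is a trimmed quantization error in the sense of [4]. For the CRPS, $Q_P(N,0)$ is the infimum of $\int_0^1\mathbb E\,V\big(P(Y\le y|X)\,\big|\,\text{bin}\big)\,dy$, the integrated form of the quantity used in [10].

Our lower bounds need the following assumption. Some assumption is needed, because a noiseless forecast can be checked directly against the outcomes.

**Assumption 1.** There are a unit vector $e\in H$ and $\sigma\in(0,1]$ such that $V(\langle e,Y\rangle|X=x)\ge\sigma^2$ for all $x$.

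For the CRPS it suffices that the real outcome has conditional variance at least $\sigma^2$.

## 3 Main Results

### 3.1 The price of calibration

**Theorem 1 (Main Theorem).** *Let $P$ satisfy Assumption 1. If a $\kappa$-calibrated algorithm has $\mathrm{Exc}_P\le D$ with probability at least $p>0$, then*
$$Q_P\big(C(\kappa n)^2,\,C\kappa\big)\le 2624\,D,\tag{1}$$
*where $C$ depends only on $\sigma$ and $p$. Moreover, with $C=C(\sigma,1/2)$ and an absolute constant $c>0$,*
$$\tfrac1{2624}\,Q_P\big(C(\kappa n)^2,\,C\kappa\big)\ \le\ \mathrm{Price}_{n,\kappa}(P)\ \le\ Q_P\big(c(\kappa n)^2,\,c\kappa\big).\tag{2}$$

The constants do not depend on $\mathcal X$ or $H$, and we have not optimized them. The algorithm in (1) need not have level sets in any useful sense, since its forecast may have a continuous distribution at every $x$. Even so, one fixed partition does as well, up to the stated constants and the exceptional set.

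### 3.2 The audited Level Set Forecaster

Suppose LSF uses $N$ bins fixed in advance. A bin containing $n_j$ observations has expected squared error at most $2/(n_j+1)$, which gives $\mathbb E\,\mathrm{Cal}_P\le 2N/n$. This allows about $\kappa n$ bins. To reach $(\kappa n)^2$ bins, we let a model propose the forecast in each bin and use the data only to audit the proposal.

Take a partition $A_0,\dots,A_N$, proposed forecasts $c_1,\dots,c_N\in\mathcal C$ and proposed masses $\pi_1,\dots,\pi_N\ge0$. Put $\gamma=\kappa/42$ and $\tilde\pi_j=\pi_j+\gamma/N$, and define
$$\zeta(x,y):=\left(\frac{I_{x\in A_0}}{\sqrt\gamma},\ \Big(\frac{I_{x\in A_j}-\pi_j}{\sqrt{\tilde\pi_j}},\ \frac{I_{x\in A_j}(y-c_j)}{\sqrt{\tilde\pi_j}}\Big)_{j=1}^N\right)\in\mathbb R\oplus(\mathbb R\oplus H)^N .$$

**Algorithm 1: Audited LSF**

```
Input: bins A_0,...,A_N; proposals c_j, π_j; any forecaster on A_0;
  a level κ; and n observations independent of these inputs.
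candidate = the forecaster that issues c_j on A_j for j ≥ 1,
  and follows the given forecaster on A_0.
Form two disjoint blocks of floor(n/2) observations.
for each block do
    Average <ζ(X_i,Y_i), ζ(X_l,Y_l)> over the pairs i ≠ l in the block.
if both averages are at most 2γ then return candidate
else return the constant forecast (Y_1 + ... + Y_n)/n
```

**Theorem 2.** *Let $\delta\in(0,1]$ and $1\le N\le10^{-10}(\delta\kappa n)^2$.*

1. *Algorithm 1 is $\kappa$-calibrated, whatever its inputs.*
2. *If $\|\mathbb E_P\zeta\|^2\le\gamma$, it returns the candidate with probability at least $1-\delta$.*
3. *The condition in part 2 holds if $A_0=\emptyset$ and $\pi_j,c_j$ are the bin masses and bin means under a model $\hat P$ with $\chi^2(P\|\hat P)\le\kappa/84$.*

Call $P$ *regular with $r$ parameters* if it satisfies Assumption 1 and $\mu(X)=\Psi(\vartheta(X))$, where $\vartheta(X)$ has a bounded density on $[0,1]^r$ and $\Psi:[0,1]^r\to\mathcal C$ is bi-Lipschitz. Here $r$ counts the parameters of a single predictive distribution, such as location, scale and shape.

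**Corollary 1.** *Let $P$ be regular with $r$ parameters.*

1. *If $\kappa$ is small enough and $\kappa n$ is large enough, then $\mathrm{Price}_{n,\kappa}(P)\asymp(\kappa n)^{-4/r}$, with constants depending on $P$.*
2. *If $r\ge4$ and $\kappa_n\to0$, every sequence of $\kappa_n$-calibrated algorithms has $n\,\mathrm{Exc}_P\to\infty$ in probability.*
3. *Let $r\le3$, and let $\mathcal P$ be a family of such laws with a common $\Psi$. Suppose an estimator $\hat P\in\mathcal P$ satisfies $\chi^2(P\|\hat P)=O_P(1/n)$ for all $P\in\mathcal P$. Then a single sequence of algorithms is $(n^{-1/4}\ln n)$-calibrated for large $n$, and has $\mathrm{Exc}_P=O_P(1/n)$ for all $P\in\mathcal P$.*

Since $\mathrm{Cal}_P\le\mathbb E\|\mathbb E(Y|F)-F\|\le\sqrt{\mathrm{Cal}_P}$, the threshold between three and four parameters is the same for the usual expected calibration error.

### 3.3 Forests and known feature distributions

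Call an algorithm *$\kappa$-calibrated at $P_X$* if its guarantee holds for all distributions with feature marginal $P_X$. Let $\mathrm{Price}^X_{n,\kappa}(P)$ be the corresponding price.

A *forest* consists of a random index $\theta$, independent of $(X,Y)$, and a rule that draws a leaf $z$ from a countable set with probabilities $q^\theta_z(X)$. Random partitions are the case $q^\theta_z\in\{0,1\}$. Write $Z=(\theta,z)$.

**Definition 3.** A forest has *size $(N,\tau)$* if there is a positive semidefinite kernel $L\in L^2(P_X\otimes P_X)$ with $\|L\|_2^2\le N$ such that
$$\mathbb E\|\mathbb E(b(X)|Z)\|^2\le\iint L(x,x')\langle b(x),b(x')\rangle\,dP_X\,dP_X+\tau$$
for all measurable $b:\mathcal X\to\ell^2$ with $\sup\|b\|\le1$. The *forest error* $R_P(N,\tau)$ is the infimum of $\mathbb E\|\mu(X)-\mathbb E(Y|Z)\|^2$ over forests of that size.

A partition into $N$ bins has size $(N,0)$: take $L=\sum_jI_{A_j}\otimes I_{A_j}/P_X(A_j)$. A forest can have small size even when each of its trees has very many leaves.

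**Theorem 3.** *Under Assumption 1, with $c>0$ absolute and $C$ depending only on $\sigma$,*
$$R_P\big(C(\kappa n)^2,\,C\kappa\big)\ \le\ \mathrm{Price}^X_{n,\kappa}(P)\ \le\ R_P\big(c(\kappa n)^2,\,c\kappa\big).$$

To compare the two settings, let $P_X$ be uniform on $[0,1]^d$. Call $P$ *additive* if it has this marginal and $\mu(x)=\sum_jm_j(x^{(j)})$, where the squared Lipschitz constants of the $m_j$ sum to at most 1.

**Theorem 4.**

1. *Let $M=\lceil\kappa^{-1/2}\rceil$, $\ell=\lceil\kappa^{-1}\ln(2/\kappa)\rceil$ and $n\ge2(dM)^\ell/\kappa$. There is a single algorithm that is $\kappa$-calibrated at $P_X$ and has $\mathbb E\,\mathrm{Exc}_P\le3\kappa$ for every additive $P$.*
2. *There is an absolute $c>0$ and, for each $d$, an additive $P$ with outcomes in $\mathbb R^{d+1}$ with the following property. If $\kappa\le c$, every $\kappa$-calibrated algorithm with $\mathbb E\,\mathrm{Exc}_P\le c$ needs $n\ge c\,2^{d/2}$.*

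## 4 Related Work

Gupta, Podkopaev and Ramdas [9] prove that injective recalibration maps cannot be distribution-free calibrated for binary outcomes, and that histogram binning can be. Rossellini et al. [18] strengthen the negative result: a deterministic binary forecaster with such a guarantee must, on noisy distributions, have effective support of order at most $n^2$. Theorem 1 gives the dependence on $\kappa$, covers distributional and randomized forecasts, and identifies the loss in score at each distribution. No bound on the support holds for randomized forecasts.

Lee and Barber [13] study distribution-free confidence intervals for a conditional mean. When the features have effective support $N$, they find the width $N^{1/4}/n^{1/2}$, and they suggest applying this to calibration with $n\ll N\ll n^2$ bins. The relation $\kappa\approx\sqrt N/n$ for a *given* partition is therefore theirs, as is the idea of auditing a proposed model through repeated observations. Algorithm 1 follows that idea and the $\chi^2$-type tests of [1]. Our main contribution is the converse when no partition is given. The lower bound in [13] keeps $P_X$ fixed, and Theorem 4 shows that no argument of that kind can prove Theorem 1.

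Gopalan, Hu and Rothblum [8] give worst-case exponential lower bounds for auditing multiclass calibration. Recent work gives worst-case rates for online recalibration [11] and for multicalibration [3]. Our benchmark holds distribution by distribution, in the spirit of instance-optimal testing [19].

The proofs borrow several further ideas. Lemma 1 is a weighted Poisson version of the sample–resample construction described in [2]. Lemma 3 is the change-of-density argument behind the Nikishin–Maurey factorization theorems [16]. The packing step in Lemma 5 is the filtering method of Lin and Vitter [14]. The algorithm in Theorem 4 combines the low-degree method of [15] with random feature subsets.

## 5 Conclusion

At noisy distributions, the variance within the cells of the best partition measures the cost of distribution-free calibration for every method. Knowing the feature distribution can remove most of this cost.

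These results concern IID data and calibration conditional on the issued forecast. They do not cover weaker notions such as smooth calibration, or the marginal coverage of conformal methods [17]. The upper bounds in Theorems 1 and 3 use algorithms tailored to $P$. Theorem 2, Corollary 1 and Theorem 4 give cases in which the tailoring can be learned.

## A Standard Tools

**Refining and coarsening.** By Jensen's inequality, $\mathrm{Cal}_P\le\mathbb E\|\mathbb E(Y-F|Z)\|^2$ if $F$ is a function of $Z$. The reverse inequality holds if $Z$ is a function of $F$.

**Minimax theorem [5].** Let $\mathcal K$ be a weakly compact convex subset of a Hilbert space and let $\mathcal D$ be a convex set. Let $f:\mathcal K\times\mathcal D\to\mathbb R$ be continuous and affine in its first argument and concave in its second. If each $v\in\mathcal D$ has some $u\in\mathcal K$ with $f(u,v)\le t$, then one $u$ works for all $v$.

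**Mecke formula [12, Chapter 4].** Let $\Pi$ be a Poisson process with finite intensity $\nu$, and let $f\ge0$ be measurable. Summing over ordered tuples of points with distinct indices,
$$\mathbb E\sum\nolimits^{\ne}f(u_1,\dots,u_n,\Pi)=\int\mathbb E f\Big(u_1,\dots,u_n,\Pi+\sum_i\delta_{u_i}\Big)\,d\nu^{\otimes n}.$$

**U-statistics [6].** The average of a symmetric square-integrable kernel $f$ over all pairs from $n$ IID points has variance $4v_1/n+2v_2/(n(n-1))$. Here $v_1$ is the variance of the conditional mean of $f$ given one argument, and $v_2\le\mathbb Ef^2$ is the second moment of the doubly centered kernel.

Below, integrals with no displayed measure are against $P_X$, and fractions with denominator 0 are 0. For a measure $\Lambda$, we write $\Lambda f=\int f\,d\Lambda$ and $|\Lambda|=\Lambda 1$.

## B Proofs

### B.1 Proof of Theorem 2

Let $p_j=P_X(A_j)$ and $\Delta_j=\mathbb E[(Y-c_j)I_{X\in A_j}]$. Put
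$$\Theta:=\|\mathbb E\zeta\|^2=\frac{p_0^2}\gamma+\sum_{j\ge1}\frac{(p_j-\pi_j)^2+\|\Delta_j\|^2}{\tilde\pi_j},\qquad s:=\Theta+\gamma .$$

We first show that the candidate satisfies
$$\mathrm{Cal}_P\le4\Theta+\gamma.\tag{3}$$
Refining by the bin index gives $\mathrm{Cal}_P\le p_0+\sum_j\|\Delta_j\|^2/p_j$, and $p_0\le(p_0^2/\gamma+\gamma)/2$. Since $\|\Delta_j\|\le p_j$, bin $j$ contributes at most $p_j$. There are three cases.

- If $p_j\ge\tilde\pi_j/4$, the bin contributes at most $4\|\Delta_j\|^2/\tilde\pi_j$.
- If $p_j<\tilde\pi_j/4$ and $\pi_j\le\gamma/N$, then $p_j\le\gamma/(2N)$.
- If $p_j<\tilde\pi_j/4$ and $\pi_j>\gamma/N$, then $\pi_j-p_j\ge\tilde\pi_j/4$, so $p_j\le4(p_j-\pi_j)^2/\tilde\pi_j$.

Summing proves (3).

Each block average $\hat\Theta$ is unbiased for $\Theta$, and we next bound its variance. Let $\Gamma$ be the covariance operator of $\zeta$. Deleting the constants $-\pi_j$ from $\zeta$ does not change $\Gamma$. The resulting vector has a block diagonal second moment operator that dominates $\Gamma$, with block traces at most $p_0/\gamma$ and $2p_j/\tilde\pi_j$. Using $p_j/\tilde\pi_j\le1+|p_j-\pi_j|/\tilde\pi_j$ and $\tilde\pi_j\ge\gamma/N$, we obtain
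$$\operatorname{tr}\Gamma^2\le(p_0/\gamma)^2+4\sum_j(p_j/\tilde\pi_j)^2\le8Ns/\gamma .$$
Let $n_0=\lfloor n/2\rfloor$ and $\lambda=\sqrt N/(n_0\gamma)$. The hypothesis on $N$ gives $n_0\ge2$ and $\lambda\le\delta/272$. Hence
$$V(\hat\Theta)\le\frac{4\Theta\sqrt{\operatorname{tr}\Gamma^2}}{n_0}+\frac{4\operatorname{tr}\Gamma^2}{n_0^2}\le48\lambda\,\gamma^{1/2}s^{3/2}.$$

For part 1, suppose first that $\Theta\ge5\gamma$, so that $\Theta-2\gamma\ge s/2$. By Chebyshev's inequality a block passes with probability at most $192\lambda\sqrt{\gamma/s}\le\sqrt{\gamma/s}$. Both pass with probability at most $\gamma/s$, so by (3) the candidate contributes at most $4\gamma$ to $\mathbb E\,\mathrm{Cal}_P$. If $\Theta<5\gamma$, it contributes at most $21\gamma=\kappa/2$. The constant forecast contributes at most $1/n\le\kappa/2$.

For part 2, if $\Theta\le\gamma$ then each block fails with probability at most $48\cdot2^{3/2}\lambda\le\delta/2$.

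For part 3, let $\varrho=dP/d\hat P$. Then $p_j-\pi_j=\int_{A_j}(\varrho-1)\,d\hat P$ and $\Delta_j=\int_{A_j}(\varrho-1)(y-c_j)\,d\hat P$. By Cauchy–Schwarz, each has squared norm at most $\pi_j\int_{A_j}(\varrho-1)^2d\hat P$. Therefore $\Theta\le2\chi^2(P\|\hat P)\le\gamma$. □

### B.2 Proof of the Main Theorem (Theorem 1)

The upper bound in (2) follows from Theorem 2 with $\delta=1/2$. Take any partition allowed in $Q_P(c(\kappa n)^2,c\kappa)$, propose its true masses and means, and issue $\mu(x)$ on $A_0$. For small $c$ we have $\Theta=p_0^2/\gamma\le\gamma$, and the excess score of the candidate is the sum in Definition 2.

It remains to prove (1). We test the algorithm against two families of distributions that it cannot tell apart from $P$. The first changes $P_X$, and the second changes only the conditional law. Together they bound the norm of a kernel that records how often two feature vectors receive the same forecast. We then turn that kernel into a partition.

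Put $\delta=p/10$ and $t=28\kappa/(\delta\sigma^4)$. Let $\omega$ denote the sample and the seed, and let $\mathbb P$ be its law under $P$. The affine function $T(y)=\langle e,y\rangle-\inf_{\mathcal Y}\langle e,\cdot\rangle$ maps $\mathcal C$ into $[0,1]$.

Fix $\eta>0$. Partition $\mathcal C$ into countably many nonempty Borel sets $B_z$ of diameter at most $\eta$, and choose $f_z\in B_z$. For the forecaster produced from $\omega$, define
$$q_z(x)=P(F\in B_z|X=x),\qquad\bar q_z=\int q_z,\qquad\iota_z=q_z/\bar q_z,$$
$$s_z(x)=\mathbb E\big(T(F)I_{F\in B_z}\big|X=x\big),\qquad r_z(x,y)=T(y)q_z(x)-s_z(x).$$
Coarsening $F$ to the index $z$ and projecting on $e$ gives, for every distribution $P'$,
$$\mathrm{Cal}_{P'}\ge\sum_z\frac{(P'r_z)^2}{P'q_z}.\tag{4}$$
Also, whenever $\mathrm{Exc}_P\le D$,
$$\sum_z\int q_z\|\mu-f_z\|^2\le(\sqrt D+\eta)^2.\tag{5}$$

#### B.2.1 The forecast cannot single out its input

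Let $\mathcal W$ be the convex set of measurable $w:\mathcal X\to(0,1/n]$ with $\inf w>0$ and $\int w\le\delta/n^2$. Define
$$V_w(\omega):=\sum_z\int q_z\min(1,w\iota_z).$$

**Lemma 1.** *For every $w\in\mathcal W$, we have $\mathbb P(V_w>t)\le2\delta$.*

*Proof.* Let $\Pi=\{(x_j,y_j)\}$ be a Poisson process with intensity $P(dx,dy)/w(x)$. Put $\Lambda=\sum_jw(x_j)\delta_{(x_j,y_j)}$, so that $\mathbb E\Lambda=P$.

When $\Lambda\neq0$, apply the calibration guarantee to $\Lambda/|\Lambda|$. Write the expectation over the sample as a sum over $n$-tuples of points of $\Pi$, and keep only the tuples with distinct indices. The Mecke formula and (4) give
$$\kappa\ge\mathbb E\left[|\Lambda+\Lambda_\omega|^{-(n+1)}\sum_z\frac{((\Lambda+\Lambda_\omega)r_z)^2}{(\Lambda+\Lambda_\omega)q_z}\right].$$
Here $\omega\sim\mathbb P$ is independent of $\Lambda$, and $\Lambda_\omega=\sum_{i\le n}w(X_i)\delta_{(X_i,Y_i)}$.

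Given $\omega$ and the $x_j$, the $y_j$ are independent with laws $P(\cdot|x_j)$. By Assumption 1, each numerator has conditional mean at least $\sigma^2\sum_jw(x_j)^2q_z(x_j)^2$. Apply the Mecke formula to this sum. Then apply Jensen's inequality over $\Lambda$, using the convexity of $(a,b)\mapsto a^{-(n+1)}b^{-1}$ on $(0,\infty)^2$. This yields
$$\kappa\ge\sigma^2\,\mathbb E\sum_z\int\frac{w\,q_z^2}{(1+|\Lambda_\omega|+w)^{n+1}\,(\bar q_z+\Lambda_\omega q_z+wq_z)}.$$

Suppose $|\Lambda_\omega|\le1/n$. The first factor in the denominator is then at most $(1+2/n)^{n+1}\le9$. If $\Lambda_\omega q_z\le\bar q_z$, the integrand is at least
$$\frac{q_z}9\cdot\frac{w\iota_z}{2+w\iota_z}\ge\frac{q_z\min(1,w\iota_z)}{27}.$$
The remaining indices $z$ satisfy $\sum\bar q_z\le|\Lambda_\omega|\le1/n$. Therefore
$$\mathbb E\big[V_wI_{|\Lambda_\omega|\le1/n}\big]\le27\kappa/\sigma^2+1/n\le\delta t .$$
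Finally, $\mathbb P(|\Lambda_\omega|>1/n)\le n^2\int w\le\delta$, and Markov's inequality completes the proof. □

#### B.2.2 The forecast averages out every hidden bias

Let $\mathcal S$ be the set of kernels $S(x,x')=\langle u(x),u(x')\rangle$, with $u:\mathcal X\to\ell^2$ measurable, such that
$$\sup_xS(x,x)\le1/2\qquad\text{and}\qquad\|S\|_2\le\delta/n .$$
The norm is that of $L^2(P_X\otimes P_X)$. Taking direct sums shows that $\mathcal S$ is convex. The following quantity is linear in $S$:
$$U_S(\omega):=\sum_z\frac{\|\int q_zu\|^2}{\bar q_z}=\sum_z\bar q_z\iint\iota_z(x)\iota_z(x')S(x,x').$$

**Lemma 2.** *For every $S\in\mathcal S$, we have $\mathbb P(U_S>t)\le3\delta$. This requires only that the algorithm be $\kappa$-calibrated at $P_X$.*

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $T_x$ be the conditional quantile function of $T(Y)$ given $X=x$, composed with $\Phi$. For a standard normal $W$, put
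$$a(x):=\mathbb E[WT_x(W)]=\int_{\mathbb R}\varphi\,dT_x .$$
The measure $dT_x$ has mass at most 1, so Cauchy–Schwarz gives
$$\sigma^2\le V(T_x(W))\le\int_{\mathbb R}\Phi(1-\Phi)\,dT_x\le2a(x).$$
Set $\tilde u=\sigma^2u/(2a)$. Then $|\langle\tilde u(x),\tilde u(x')\rangle|\le|S(x,x')|$.

*The alternatives.* Let $\xi=(\xi_k)$ be IID standard normal, and put $g_\xi(x)=\sum_k\xi_k\tilde u_k(x)$, with value 0 where the series diverges. Define $P_\xi$ by drawing $X\sim P_X$, setting
$$W=g_\xi(X)+\sqrt{1-\|\tilde u(X)\|^2}\;\varepsilon$$
for an independent standard normal $\varepsilon$, and drawing $Y$ from its law under $P$ given $X$ and $T(Y)=T_X(W)$. If $W$ is replaced by an independent standard normal, this procedure produces $P$.

Let $m_\xi(x)$ be the conditional mean of $T(Y)$ under $P_\xi$. Since $0\le T_x\le1$ and the coefficient of $\varepsilon$ is at least $1/\sqrt2$, the value $m_\xi(x)$ is a 1-Lipschitz function of $g_\xi(x)$. Averaged over $\xi$, the variable $W$ is standard normal given $X=x$, and $\mathbb E(\xi_k|W)=\tilde u_k(x)W$. Hence
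$$\mathbb E[\xi_km_\xi(x)]=a(x)\tilde u_k(x)=\tfrac12\sigma^2u_k(x).\tag{6}$$

*The alternatives are hard to detect.* Let $\mathbb P'$ describe the experiment that draws $\xi$ and then a sample from $P_\xi$. Given $X_1,\dots,X_n$, the vector $\mathbf W=(W_i)$ is $\mathcal N(0,I+O)$. The matrix $O$ has zero diagonal and off-diagonal entries $\langle\tilde u(X_i),\tilde u(X_l)\rangle$, so its Frobenius norm satisfies $\mathbb E\|O\|_F^2\le\delta^2$.

Let $\mathcal G=\{\|O\|_F\le1/2\}$. On $\mathcal G$, the Kullback–Leibler divergence of $\mathcal N(0,I+O)$ from $\mathcal N(0,I)$ is at most $\|O\|_F^2/2$. By Pinsker's inequality their total variation distance is at most $\|O\|_F/2$. Off $\mathcal G$ we have $1\le2\|O\|_F$. Therefore
$$\mathbb P(U_S>t)\le\mathbb P'(\mathcal G,\ U_S>t)+2\delta.\tag{7}$$

*Decoupling the bias from the sample.* On $\mathcal G$, let $\mathbf W'$ be a further $\mathcal N(0,I+O)$ vector, independent of everything else given the $X_i$. Set
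$$\xi'=\xi+\sum_i\tilde u(X_i)\big[(I+O)^{-1}(\mathbf W'-\mathbf W)\big]_i .$$
The residual of the regression of $\xi$ on $\mathbf W$ is independent of $\mathbf W$. Thus, given the $X_i$, the sequence $\xi'$ is IID standard normal and independent of $\omega$.

Let $\mathbf v(x)=(\langle\tilde u(x),\tilde u(X_i)\rangle)_i$. Given the $X_i$, the difference $g_{\xi'}(x)-g_\xi(x)$ is centered with variance $2\mathbf v^\top(I+O)^{-1}\mathbf v\le4|\mathbf v(x)|^2$. It follows that
$$\mathbb E'\Big[I_{\mathcal G}\int(m_{\xi'}-m_\xi)^2\Big]\le4n\|S\|_2^2\le\kappa .$$

Define $J_\omega(m)=\sum_z\big(\int(mq_z-s_z)\big)^2/\bar q_z$. By (4) and the calibration guarantee, $\mathbb E'J_\omega(m_\xi)\le\kappa$. By Cauchy–Schwarz, $\sqrt{J_\omega}$ is 1-Lipschitz on $L^2(P_X)$. Hence $\mathbb E'[I_{\mathcal G}J_\omega(m_{\xi'})]\le4\kappa$.

Now condition on $\omega$ and apply Bessel's inequality to the orthonormal system $(\xi'_k)$. By (6),
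$$\mathbb E'\big[J_\omega(m_{\xi'})\,\big|\,\omega\big]\ge\tfrac14\sigma^4U_S(\omega)\quad\text{on }\mathcal G.$$
So $\mathbb E'[I_{\mathcal G}U_S]\le16\kappa/\sigma^4\le\delta t$. Markov's inequality and (7) finish the proof. □

#### B.2.3 One change of measure serves all alternatives

The exceptional events in Lemmas 1 and 2 depend on $w$ and $S$. The next lemma removes this dependence.

**Lemma 3.** *There is a law $\mathbb P_*$ for $\omega$, concentrated on $\{\mathrm{Exc}_P\le D\}$, such that $\mathbb E_*(V_w+U_S)\le2t$ for all $w\in\mathcal W$ and $S\in\mathcal S$.*

*Proof.* Let $\mathcal K$ be the set of functions $h$ with $0\le h\le(2/p)I_{\mathrm{Exc}_P\le D}$ and $\mathbb Eh=1$. It is convex and weakly compact in $L^2(\mathbb P)$. The variable $V_w+U_S$ is bounded and is concave in $(w,S)$.

For each $(w,S)$, the event $\{\mathrm{Exc}_P\le D,\ V_w\le t,\ U_S\le t\}$ has probability at least $p-5\delta=p/2$. Its normalized indicator $h$ lies in $\mathcal K$ and satisfies $\mathbb E[h(V_w+U_S)]\le2t$. By the minimax theorem one $h$ works for all $(w,S)$. Take $d\mathbb P_*=h\,d\mathbb P$. □

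#### B.2.4 The forecast kernel has small norm

**Lemma 4.** *There is a bounded symmetric measurable kernel $k\ge0$, with $\int k(x,\cdot)\le1$ for all $x$, such that*
$$\iint k\ge1-4t,\qquad\|k\|_2\le\frac{2tn}\delta,\qquad\iint k(x,x')\|\mu(x)-\mu(x')\|^2\le4(\sqrt D+\eta)^2 .$$

*Proof.* We begin by choosing a truncation level for each $x$. The function
$$\psi_x(v):=\mathbb E_*\sum_zq_z(x)\min(1,v\,\iota_z(x))$$
is continuous, concave and at most 1, and $\psi_x(0)=0$. Put $m=4tn^2/\delta\ge n$ and $w_0=\delta/(2n^2)$. Let $w(x)$ be the least $v\ge w_0$ with $\psi_x(v)\le mv$. Then $w$ is measurable, $w\le1/n$, and
$$m(w(x)-w_0)\le\psi_x(w(x))\le m\,w(x).$$

We claim that $w\in\mathcal W$. Otherwise $\int w>2w_0$, and $\beta:=2w_0/\int w<1$ satisfies $\beta w\in\mathcal W$. Lemma 3 and concavity would then give the contradiction
$$2t\ge\int\psi_x(\beta w(x))\ge\beta m\Big(\int w-w_0\Big)>\frac{\beta m}2\int w=2t .$$

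Now define
$$\iota'_z=\iota_zI_{w\iota_z\le1},\qquad k(x,x')=\mathbb E_*\sum_z\bar q_z\,\iota'_z(x)\iota'_z(x').$$
This is a nonnegative Gram kernel with values computed in a separable $L^2$ space, and its row integrals are at most 1. Since $w\iota'_z\le\min(1,w\iota_z)$, we have $k(x,x)\le\psi_x(w(x))/w(x)\le m$.

For the total mass, we use $a^2\ge1-2(1-a)$:
$$\iint k=\mathbb E_*\sum_z\bar q_z\Big(\int\iota'_z\Big)^2\ge1-2\,\mathbb E_*\sum_z\int q_zI_{w\iota_z>1}\ge1-2\,\mathbb E_*V_w\ge1-4t .$$

For the norm, we use $k$ itself as the covariance of the hidden bias. We may assume $\|k\|_2>0$. Let $\alpha=\min\{1/(2m),\ \delta/(n\|k\|_2)\}$, so that $\alpha k\in\mathcal S$. Since $\iota_z\ge\iota'_z\ge0$,
$$\alpha\|k\|_2^2\le\mathbb E_*U_{\alpha k}\le2t .$$
If $\alpha=\delta/(n\|k\|_2)$, this is the required bound. Otherwise $\|k\|_2^2\le4mt=16t^2n^2/\delta\le(2tn/\delta)^2$.

The last bound follows from (5), from $\iota'_z\le\iota_z$, and from
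$$\|\mu(x)-\mu(x')\|^2\le2\|\mu(x)-f_z\|^2+2\|\mu(x')-f_z\|^2.\qquad\square$$

#### B.2.5 A kernel of small norm can be replaced by a tree

Write $d(x,x')=\|\mu(x)-\mu(x')\|$.

**Lemma 5.** *Let $k\ge0$ be a bounded symmetric kernel with row integrals at most 1. Suppose that $\iint k\ge1-\tau$, $\|k\|_2^2\le N$ and $\iint kd^2\le\mathcal E$, where $\tau,\mathcal E>0$. Then $Q_P(64N,8\tau)\le656\,\mathcal E$.*

*Proof.* If $\tau\ge1/8$, take $A_0=\mathcal X$. Otherwise let $y(x')=\int k(\cdot,x')^2$, so that $\int y\le N$, and put
$$k_0(x,x')=k(x,x')\,I_{k(x,x')\le8y(x')}.$$
For each $x'$ we have $\int(k-k_0)(\cdot,x')\le1/8$. In particular $\iint k_0>3/4$, so the set $G=\{x:\int k_0(x,\cdot)\ge1/4\}$ is nonempty.

*Covering $G$.* Let $\rho(x)^2=\mathcal E+8\int k(x,\cdot)d(x,\cdot)^2$, so that $\int\rho^2\le9\mathcal E$. Let $B(x)=\{x':d(x,x')\le\rho(x)\}$. By Markov's inequality, $k(x,\cdot)$ has mass at most $1/8$ outside $B(x)$. Hence for $x\in G$,
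$$8\int_{B(x)}y\ge\int_{B(x)}k_0(x,\cdot)\ge1/8 .$$

Choose centers from $G$ greedily. At each step, take a remaining point whose $\rho$ is at most twice the infimum over the remaining points, and remove every $x$ whose ball meets the chosen ball. The chosen balls are disjoint, so the process exhausts $G$ after at most $64N$ steps.

Let $f(x)$ be the distance from $x$ to the nearest center. On $G$ we have $f\le3\rho$, so $\int_Gf^2\le81\mathcal E$.

*The same centers serve all but an $8\tau$ fraction of $\mathcal X$.* Choose $a\ge0$ with $P_X(f>a)\le8\tau\le P_X(f\ge a)$. Put $f_a=\min(f,a)$ and $\mathcal I=\int f_a^2$, so that $\mathcal I\ge8\tau a^2$. Integrate the inequality
$$f_a(x')^2\le2f_a(x)^2+2d(x,x')^2$$
against $k_0$. The left side is at least
$$\int f_a(x')^2\Big(\int k(\cdot,x')-\frac18\Big)\ge\frac78\mathcal I-\tau a^2\ge\frac34\mathcal I .$$
Splitting according to whether $x\in G$, the right side is at most $162\mathcal E+\mathcal I/2+2\mathcal E$. Thus $\mathcal I\le656\mathcal E$.

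Let $A_0=\{f>a\}$, and assign every other point to its nearest center. The total squared distance is at most $\mathcal I$. Replacing each center by the mean of its bin can only reduce it. □

Combining Lemmas 4 and 5 and letting $\eta\to0$ gives
$$Q_P\big(256\,t^2n^2/\delta^2,\ 32t\big)\le2624\,D .$$
Since $t=28\kappa/(\delta\sigma^4)$, this proves (1). The case $p=1/2$ gives the lower bound in (2). □

### B.3 Proof of Corollary 1

A grid on $[0,1]^r$ gives $Q_P(N,0)\lesssim N^{-2/r}$ for $N\ge1$. Conversely, $\mu(X)$ falls in any ball of radius $\rho$ with probability $O(\rho^r)$. So $N$ balls whose radius is a small multiple of $N^{-1/r}$ carry probability at most $1/4$. This gives $Q_P(N,1/2)\gtrsim N^{-2/r}$, and part 1 follows from (2).

For part 2, suppose that $\mathbb P(n\,\mathrm{Exc}_P\le A)\ge p>0$ along a subsequence, for some fixed $A$. By (1), $(\kappa_nn)^{-4/r}\lesssim1/n$ along that subsequence. But $(\kappa_nn)^{-4/r}\ge1/(\kappa_nn)$ when $r\ge4$, which contradicts $\kappa_n\to0$.

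For part 3, fit $\hat P$ on half of the data, and let $\hat\mu=\Psi\circ\hat\vartheta$ be its conditional mean. Divide $[0,1]^r$ into $N=\lceil\sqrt n\rceil^r$ equal cubes, and take their preimages under $\hat\vartheta$ as bins. Run Algorithm 1 on the other half with the masses and means of $\hat P$. For a bin of $\hat P$-mass 0, propose any value of $\Psi$ on its cube.

With $\kappa=n^{-1/4}\ln n$, Theorem 2 applies with $\delta=O(1/\ln n)$. The algorithm is therefore $\kappa$-calibrated, and for $P\in\mathcal P$ it returns the candidate with probability tending to 1. The candidate is uniformly within $O(n^{-1/2})$ of $\hat\mu$.

It remains to bound the error of $\hat\mu$. Let $\varrho=dP/d\hat P$ and $\bar\varrho=\mathbb E_{\hat P}(\varrho|X)$. Then
$$\bar\varrho\,(\mu-\hat\mu)=\mathbb E_{\hat P}\big[(\varrho-1)(Y-\hat\mu)\big|X\big],\qquad\mu-\hat\mu=\mathbb E_{\hat P}\big[(\varrho-1)(Y-\mu)\big|X\big].$$
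Both vectors have norm at most $\mathbb E_{\hat P}(|\varrho-1|\,|X)$. Taking their inner product and integrating gives $\mathbb E_P\|\mu-\hat\mu\|^2\le\chi^2(P\|\hat P)=O_P(1/n)$. □

### B.4 Proof of Theorem 3

For a forest and a function $b$ as in Definition 3, write $S_b(x,x')=\langle b(x),b(x')\rangle$ and $K[b]=\mathbb E\|\mathbb E(b(X)|Z)\|^2$. Note that $K[b]$ is a linear function of $S_b$.

*Lower bound.* Take an algorithm that is $\kappa$-calibrated at $P_X$ and has $\mathrm{Exc}_P\le D$ with probability at least $p=1/2$. Lemma 2 still applies. The proof of Lemma 3, with $V_w$ omitted, gives a law $\mathbb P_*$ on $\{\mathrm{Exc}_P\le D\}$ with $\mathbb E_*U_S\le2t$ for all $S\in\mathcal S$.

Consider the forest with $\theta=\omega\sim\mathbb P_*$ and leaf probabilities $q_z$. By (5), its error is at most $(\sqrt D+\eta)^2$. If $\sup\|b\|\le1$, then $S_b/(2+n\|S_b\|_2/\delta)\in\mathcal S$, and so
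$$K[b]\le4t+(2tn/\delta)\|S_b\|_2 .$$

The positive semidefinite kernels $L$ with $\|L\|_2\le2tn/\delta$ form a weakly compact convex set, and the kernels $S_b$ form a convex set. For each $b$, taking $L$ proportional to $S_b$ gives $K[b]-\iint LS_b\le4t$. By the minimax theorem one $L$ works for all $b$. The forest therefore has size $((2tn/\delta)^2,4t)$. Letting $\eta\to0$ proves the lower bound.

*Upper bound.* Let $g=\kappa/46$, and take any forest of size $((gn)^2,g)$, with kernel $L$. The candidate forecaster draws $Z$ and issues $\mathbb E_P(Y|Z)$. Its excess score under $P$ is the error of the forest. Compute
$$\hat\Theta=\frac1{n(n-1)}\sum_{i\ne l}L(X_i,X_l)\,\big\langle Y_i-\mu(X_i),\,Y_l-\mu(X_l)\big\rangle .$$
Return the candidate if $\hat\Theta\le3g$, and the sample mean otherwise.

Let $P'$ have marginal $P_X$ and conditional mean $\mu+b$. Then $\sup\|b\|\le1$, and $\hat\Theta$ is unbiased for $\Theta:=\iint LS_b\ge0$. The candidate has $\mathrm{Cal}_{P'}\le K[b]\le\Theta+g$. Viewing $L$ as a positive operator, we have $\int\|Lb\|^2\le\|L\|_2\,\Theta$. Hence
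$$V(\hat\Theta)\le\frac4n\int\|Lb\|^2+\frac{4\|L\|_2^2}{n^2}\le4g\Theta+4g^2 .$$

Under $P$ we have $\Theta=0$, so the candidate is returned with probability at least $5/9$.

Under a general $P'$ with $\Theta<6g$, the candidate contributes at most $7g$ to $\mathbb E\,\mathrm{Cal}_{P'}$. If $\Theta\ge6g$, it is returned with probability at most $19g/\Theta$, so it contributes at most $23g$. In both cases $\mathbb E\,\mathrm{Cal}_{P'}\le23g+1/n\le\kappa$. □

### B.5 Proof of Theorem 4

*Part 1.* Translate so that $0\in\mathcal Y$, which gives $\|Y\|\le1$. Divide $[0,1]$ into $M$ equal intervals, and choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{M-1}$ of the corresponding step functions.

For $\alpha\in\{0,\dots,M-1\}^d$, let $\phi_\alpha(x)=\prod_j\phi_{\alpha_j}(x^{(j)})$, and let $|\alpha|$ be the number of nonzero entries. Put $\beta_\alpha=\mathbb E[Y\phi_\alpha(X)]$. Its sample average $\hat\beta_\alpha$ satisfies $\mathbb E\|\hat\beta_\alpha-\beta_\alpha\|^2\le1/n$. At most $(dM)^\ell$ indices have $|\alpha|\le\ell$.

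At inference, draw a set $\theta$ of coordinates by keeping each one independently with probability $1-\kappa$. Let $Z$ consist of $\theta$ and the intervals containing $X^{(j)}$ for $j\in\theta$. Let $F$ be the projection onto $\mathcal C$ of
$$\sum_{|\alpha|\le\ell,\ \operatorname{supp}\alpha\subseteq\theta}\hat\beta_\alpha\,\phi_\alpha(X).$$

For any distribution with marginal $P_X$, we have $\mathbb E(Y|Z)=\sum_{\operatorname{supp}\alpha\subseteq\theta}\beta_\alpha\phi_\alpha(X)\in\mathcal C$. Averaging over the sample as well, orthogonality gives
$$\mathbb E\|\mathbb E(Y|Z)-F\|^2\le\frac{(dM)^\ell}n+\sum_{|\alpha|>\ell}(1-\kappa)^{|\alpha|}\|\beta_\alpha\|^2\le\kappa .$$
Given the sample, $F$ is a function of $Z$. The algorithm is therefore $\kappa$-calibrated at $P_X$.

If $P$ is additive, $\mu(X)-\mathbb E(Y|Z)$ is a sum of independent centered terms. The $j$-th term has second moment at most $\kappa\,\mathbb E\|m_j-\mathbb Em_j\|^2+\mathrm{Lip}(m_j)^2/M^2$, and these sum to at most $2\kappa$. By the Pythagorean identity, $\mathbb E\,\mathrm{Exc}_P\le3\kappa$.

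*Part 2.* Let $Y=(\varepsilon/2,\ X/(2\sqrt d))$, where $\varepsilon$ is an independent fair coin with values in $\{0,1\}$. This $P$ is additive, its outcomes lie in a set of diameter less than 1, and Assumption 1 holds with $\sigma=1/4$.

For any $v\in H$, the event $\|\mu(X)-v\|^2\le1/400$ confines $X$ to a ball of radius $\sqrt d/10$. Such a ball has volume at most $(2\pi\mathrm e/100)^{d/2}\le2^{-d}$. Hence
$$Q_P(2^{d-2},1/2)\ge1/1600 .$$

If $\mathbb E\,\mathrm{Exc}_P\le c$, then $\mathrm{Exc}_P\le2c$ with probability at least $1/2$. Choose $c$ so that $Cc\le1/2$ and $5248c<1/1600$. Then (1) forces $C(\kappa n)^2>2^{d-2}$, which gives the claim after decreasing $c$ if necessary. □
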